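\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{In-Context Learning of Linear Dynamical Systems with Large Weights: Green--Kubo Coefficients and Logarithmic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a causal linear transformer of fixed depth can learn more about a noisy linear dynamical system when its weights may grow with the context length $T$. It can, and we determine exactly how much more. When tokens are polynomial features of $k$ consecutive states, bounded weights learn precisely the polynomials in the stationary moments. Unrestricted weights learn precisely the polynomials in the moments and the Green--Kubo coefficients, which sum correlations over all lags. The additional targets require weights of size $T^{\Omega(1)}$ and cannot be learned faster than a power of $1/\log T$. For next-state prediction of symmetric systems, two states per token leave an error floor at every depth, whatever the weights. With three states the floor persists for bounded weights, yet two layers with large weights achieve loss $O(1/\log T)$. For feed-forward systems whose tokens carry no lags, the optimal loss is $\Theta(1/\log T)$.
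\end{abstract}

\section{Introduction}
Transformers can infer a task from their prompt, an ability known as \textit{in-context learning} (ICL) \cite{garg}. Much of its theory concerns linear attention. There a layer acts through the empirical second moments of its tokens, and for fixed weights and long contexts these can be replaced by population moments \cite{zhang}. On this view, a transformer knows only the distribution of a single token.

Cole, Zhao, Lu and Zhang \cite{cole} carried out such an analysis for the dynamics
$$x_t=Wx_{t-1}+\xi_t,$$
with $W$ symmetric and tokens that hold $(x_t,x_{t-1})$. They proved that depth $O(\log T)$ gives vanishing loss and that a class of single-layer models has an error floor. Their lower bound confines the weights to a ball, a restriction they describe as technical, and its constant does not depend on the radius. However, the radius is fixed before $T\to\infty$. Weights that grow with $T$ can cancel the population moments and magnify the fluctuations around them, and the fluctuations of a dependent sequence carry information of their own. This raises three questions:
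\begin{enumerate}
\item Can large weights learn something that bounded weights cannot learn at any fixed depth?
\item If so, exactly what can they learn?
\item At what rate?
\end{enumerate}
We answer them for tokens that are arbitrary polynomial features of $k$ consecutive states. Our contributions are the following.
\begin{enumerate}
\item We show that two causal layers with weights of size $T/\log T$ estimate \textit{Green--Kubo coefficients}, that is, sums of correlations over all lags. Every polynomial in these coefficients and the moments is therefore learnable at constant depth; see Theorem~\ref{thm:upper}.
\item We prove that nothing else is learnable, with no restriction on the weights. A target that is not a polynomial in the moments needs weights $T^{\Omega(1)}$, and its loss is at least a negative power of $\log T$; see Theorem~\ref{thm:lower}.
\item We apply this characterization to next-state prediction. For the systems and tokens of \cite{cole}, constant depth never gives vanishing loss, which settles a question posed there. With a third state per token, the ball constraint decides whether learning is possible; see Theorem~\ref{thm:sym}. Large weights also learn from tokens with no lags, and for feed-forward systems the optimal rate is $1/\log T$; see Theorem~\ref{thm:raw}.
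\end{enumerate}

\subsection{Related work}
\paragraph{ICL in the IID setting:} For linear regression, the optimal linear attention layer performs a step of preconditioned gradient descent \cite{zhang,ahn,mahankali}. The optimal weights in these works stay bounded as the context grows.

\paragraph{ICL in the non-IID setting:} Autoregressive prompts are studied in \cite{oswald,sander,zheng}. The closest work to ours is \cite{cole}, whose block, normalization and loss we adopt. Its lower bound covers one simplified layer with bounded weights in dimension one. Later, \cite{vladarean} found the optimal single layer for noisily observed systems, \cite{zhou} proved an excess risk of order $1/T$ for one layer on an AR($p$) process, and \cite{letey} analyzed regression with correlated examples. Constant-depth lower bounds for masked linear attention are known for a discrete indexing task \cite{kozachinskiy}. We know of no earlier error floor for dynamical systems that covers every fixed depth and all weights. That a causal mask conveys position is known \cite{haviv}. Theorem~\ref{thm:raw} measures how much this is worth to linear attention.

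\paragraph{Fluctuations of dependent sequences:} Green--Kubo coefficients appear as the drift in limit theorems for iterated sums \cite{kelly}, and our proofs use the martingale decomposition of Gordin \cite{gordin} that underlies those theorems. Logarithmic averaging comes from the almost sure central limit theorem \cite{brosamler,schatte}, and Peligrad and Shao \cite{peligrad} used it to estimate long-run variances. Our estimator is a variant of that idea. We also use the product rule for iterated sums (see \cite{diehl}) and a standard argument about difference rings \cite{put}.

\subsection{Organization}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} sketches the arguments, and Section~\ref{sec:concl} lists open problems. Complete proofs are in Appendices~\ref{app:upper}--\ref{app:states}, with auxiliary lemmas in Appendix~\ref{app:aux}.

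\section{Set-up}\label{sec:setup}
\subsection{The observation model}
The data are
\begin{equation}\label{eq:lds}
x_t=0\quad(t\le0),\qquad x_t=Wx_{t-1}+\xi_t\quad(1\le t\le T),
\end{equation}
with independent $\xi_t\sim N(0,\Id)$. As in \cite{cole}, all tasks share one noise level, which we scale to $1$.
\begin{assumption}\label{ass}
The task set $\cW\subset\R^{d\times d}$ lies in a compact set of matrices of spectral radius less than $1$.
\end{assumption}
Fix $k\ge1$ and let $Z_t=(x_t,\dots,x_{t-k+1})\in\R^{kd}$. This is a Markov chain, and a subscript $\pi$ refers to its stationary version. Put $\Gamma_n=\E_\pi[x_nx_0^\top]$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_W=(\E|X|^2)^{1/2}$ under \eqref{eq:lds}, omitting $W$ when it is clear. The running mean of a sequence is $\av{A}_t=\frac1t\sum_{s=1}^tA_s$. A function $f$ on $\R^{kd}$ is identified with the sequence $f(Z_t)$.

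\subsection{Linear transformer architecture}
The tokens are $e_t=\phi(Z_t)$ for a polynomial map $\phi$, some of whose coordinates may be zero and serve as workspace. A block maps
$$e_t\mapsto W_{MLP}\Big(e_t+\sum_iW_P^{i}\,\av{ee^\top}_t\,W_Q^{i}\,e_t\Big),$$
where $i$ runs over the heads. After $L$ blocks, the first $d$ coordinates of token $T$ form the prediction $\widehat y_T$. The model of \cite{cole} has one head, $k=2$ and $\phi(Z_t)=(0,0,x_t,x_{t-1})$.

An \textit{architecture} is a choice of $k$, $\phi$, $L$ and the number of heads. It does not depend on $T$. The weights $\theta$ may depend on $T$, and $|\theta|_\infty$ is their largest absolute value.

\subsection{The loss function}
For a bounded \textit{target} $\Phi:\cW\to\R^{d\times d}$, define
$$L_T(\theta)=\sup_{W\in\cW}\|\widehat y_T-\Phi(W)x_T\|_W^2 .$$
Next-state prediction is the case $\Phi(W)=W$, which is the test loss of \cite{cole}. All bounds below are for sufficiently large $T$. Implicit constants may depend on the architecture, $\cW$ and $\Phi$, but never on $T$, $\theta$ or $W$.

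\section{Main results}\label{sec:main}
\subsection{Approximation error bounds with large weights}\label{sec:upper}
For polynomials $f,g$ on $\R^{kd}$, the \textit{moment} and the \textit{Green--Kubo coefficient} are
$$\mu_f(W)=\E_\pi f(Z_0),\qquad \kappa_{f,g}(W)=\sum_{n=0}^\infty\Cov_\pi\big(f(Z_0),g(Z_n)\big).$$
Let $\cM_k$ be the algebra of functions on $\cW$ generated by the moments. Let $\cG_k\supseteq\cM_k$ be generated by the moments and the Green--Kubo coefficients. No closure is taken. A target belongs to an algebra if all of its entries do.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item If $\Phi\in\cM_k$, some architecture with $k$ states per token achieves $L_T(\theta)\lesssim1/T$ with weights independent of $T$.
\item If $\Phi\in\cG_k$, some architecture with $k$ states per token achieves $L_T(\theta)\lesssim1/\log T$ with $|\theta|_\infty\lesssim T/\log T$.
\end{enumerate}
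\end{theorem}
Part 1 is the law of large numbers. Part 2 reaches correlations between states that never share a token.

\subsection{Lower bounds for transformers of any fixed depth}\label{sec:lower}
Fix an architecture of depth $L$ and put $\nu=\lfloor(3^L-1)/4\rfloor$. The next proposition says that an accurate transformer must encode a formula for its target, however its weights are chosen.

\begin{proposition}\label{prop:main}
There is a finite set $\mathcal F$ of monomials, with arrays $\mu=(\mu_f)_{f\in\mathcal F}$ and $\kappa=(\kappa_{f,g})_{f,g\in\mathcal F}$, for which the following holds. For all large $T$ and all $\theta$ there are matrix-valued polynomials $P,Q$ of degree $O(1)$ such that, for every $W\in\cW$ and $V\in\R^{d\times d}$, with $\varepsilon=\|\widehat y_T-Vx_T\|_W$:
\begin{enumerate}
\item $|P(\mu(W),\kappa(W))-V|\lesssim\varepsilon$;
\item $|Q(\mu(W))-V|\lesssim(\log T)^{\nu/2}\varepsilon$;
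\item if $W'\in\cW$ and $\mu(W')=\mu(W)$, then
$$\|\widehat y_T-Vx_T\|_{W'}\lesssim\big(1+|\kappa(W')-\kappa(W)|\sqrt{\log T}\big)^\nu\varepsilon .$$
\end{enumerate}
\end{proposition}
It yields the converse of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
For every architecture with $k$ states per token and depth $L$ there are $c,\eta>0$ such that:
\begin{enumerate}
\item if $\Phi\notin\cG_k$, then $\inf_\theta L_T(\theta)\ge c$;
\item if $\Phi\notin\cM_k$, then $\inf_\theta L_T(\theta)\ge c(\log T)^{-\nu}$;
\item if $\Phi\notin\cM_k$, then $L_T(\theta)\ge c$ whenever $|\theta|_\infty\le T^\eta$.
\end{enumerate}
\end{theorem}
In parts 1 and 2, the constants depend on the architecture only through $k$, $L$ and $\deg\phi$. The width and the number of heads may therefore grow with $T$.

Thus constant depth learns exactly $\cM_k$ with bounded weights and exactly $\cG_k$ with unrestricted weights. There is also a gap in the possible rates. A target that can be learned at constant depth faster than every power of $1/\log T$ can be learned at rate $1/T$.

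\subsection{How many states must a token contain?}\label{sec:states}
From now on $\Phi(W)=W$. We begin with the task set of \cite{cole}.

\begin{theorem}\label{thm:sym}
Let $d\ge1$ and $0<w_{\min}<w_{\max}<1$. Let $\cW$ consist of all symmetric $W$ with $w_{\min}\Id\prec W\prec w_{\max}\Id$.
\begin{enumerate}
\item $\Phi\notin\cG_2$. Hence every architecture with $k\le2$ has $\inf_\theta L_T(\theta)\gtrsim1$.
\item $\Phi\in\cG_3\setminus\cM_3$. Hence every architecture with $k=3$ has $\inf_\theta L_T(\theta)\gtrsim(\log T)^{-\nu}$, and has an error floor if $|\theta|_\infty=T^{o(1)}$.
\item With $k=3$, a quartic $\phi$ and $|\theta|_\infty\lesssim T/\log T$, two layers achieve $L_T(\theta)\lesssim1/\log T$. For each fixed $n$, $O(n)$ layers achieve $L_T(\theta)\lesssim(\log T)^{-n}$.
\end{enumerate}
\end{theorem}
For the two-layer architecture of part 3, the order of limits matters:
$$\inf_{\Lambda>0}\ \liminf_{T\to\infty}\ \inf_{|\theta|_\infty\le\Lambda}L_T(\theta)\ >\ 0\ =\ \lim_{T\to\infty}\ \inf_\theta L_T(\theta).$$
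So a lower bound can hold on every ball, with a constant independent of the radius, and still fail without the ball. Two layers are necessary, since $\nu=0$ when $L=1$. For comparison, the identity $W=\Gamma_1-\Gamma_3$ used in network inference \cite{chen} shows that $\Phi\in\cM_4$. Hence $k=3$ is the only window at which large weights change the answer.

The effect does not depend on nonlinear embeddings. Call the tokens $e_t=(0,1,x_t)$ \textit{raw}. They contain workspace, a bias and the current state.

\begin{theorem}\label{thm:raw}
\begin{enumerate}
\item For every $\cW$ and $\epsilon>0$, some architecture with raw tokens has $\inf_\theta L_T(\theta)\le\epsilon$.
\item If $\cW=-\cW$, $k=1$ and $|\theta|_\infty=T^{o(1)}$, then $L_T(\theta)\ge\sup_{W\in\cW}\|Wx_T\|_W^2-o(1)$. In the limit, no architecture beats the zero predictor.
\item Let $d\ge3$, and let $\cW$ be the feed-forward systems: strictly lower triangular matrices with entries in $[-1,1]$. Some architecture with raw tokens has $\inf_\theta L_T(\theta)\lesssim1/\log T$, and every architecture with $k=1$ has $\inf_\theta L_T(\theta)\gtrsim1/\log T$.
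\end{enumerate}
\end{theorem}
In part 3, a trajectory of length $T$ is worth $\log T$ samples to the transformer, and no fixed depth improves on this.

\subsection{Comparing IID and non-IID data}
For independent tokens only the term $n=0$ of $\kappa_{f,g}$ survives. Then $\kappa_{f,g}=\mu_{fg}-\mu_f\mu_g$, and the two algebras coincide. The gap between them is therefore created by dependence. In \cite{cole} dependence is an obstacle, because it ties the covariance of the states to the task. Here it is also a source of information, which the causal mask lets the transformer read slowly.

\section{Proof sketches}\label{sec:sketch}
\subsection{Proof sketch for Theorem~\ref{thm:upper}}
For centered $f$ and $g$, the correlation of $g(Z_t)$ with $\av f_t$ is about $\kappa_{f,g}/t$. Hence $\sum_tg(Z_t)\av f_t$ has mean about $\kappa_{f,g}\log T$. Each dyadic range of times contributes bounded variance, so the fluctuations have size $\sqrt{\log T}$. To remove the need for centering, we use
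\begin{equation}\label{eq:est}
\widehat\kappa_{f,g}=\frac T{\log T}\Big(\av{g\av f}_T-\av g_T\,\av{\av f}_T\Big).
\end{equation}
\begin{lemma}\label{lem:est}
For all polynomials $f,g$, we have $\|\widehat\kappa_{f,g}-\kappa_{f,g}\|\lesssim(\log T)^{-1/2}$.
\end{lemma}
One layer computes the inner running mean in \eqref{eq:est}, and a second computes the outer one.

\subsection{Proof sketch for Theorem~\ref{thm:lower}}
With unrestricted weights, no error term can be dropped merely because it tends to zero. We need inequalities that hold on the whole linear span of the possible outputs. This span consists of iterated sums of monomials, with kernels built from harmonic sums. We center each monomial by its moment and each adjacent pair by its Green--Kubo coefficient. The $L^2$ norm of such a renormalized sum is at most a constant times the $\ell^2$ norm of its kernel. Conversely, differentiating the output at well-separated times recovers the kernels one by one. Every kernel is therefore bounded by the prediction error. The kernel of the term that is just a multiple of $x_T$ is $P(\mu,\kappa)-V$.

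\subsection{Proof sketch for Theorem~\ref{thm:sym}}
In dimension one, $\Gamma_n=w^{|n|}/(1-w^2)$. All elements of $\cG_2$ and $\cM_3$ are rational functions of $w$ that stay bounded as $w\to\infty$, so $w$ is not among them. With three states, $y_t=x_t-x_{t-2}$ is uncorrelated with $x_{t-1}$ and has covariance $W^n$ with $x_{t+n}$. We pair a quartic in $y_t$ with a quartic that vanishes on noiseless trajectories. Their Green--Kubo series has a single nonzero term, and that term is $W$.

\section{Conclusion and discussion}\label{sec:concl}
We characterized what causal linear transformers of constant depth can learn about a linear dynamical system, both with and without a bound on the weights. The difference is given by the Green--Kubo coefficients, and it can be exploited only at logarithmic rates. Several questions remain. In Theorem~\ref{thm:sym}, the best exponent of $\log T$ at depth $L$ lies between $\Omega(L)$ and $3^L/4$, and we have not determined it. The construction there uses a quartic embedding, and we have not settled whether an affine one could suffice. Finally, our results concern approximation and do not say whether training finds these large weights.

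\begin{thebibliography}{99}
\bibitem{ahn} K.~Ahn, X.~Cheng, H.~Daneshmand, S.~Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
\bibitem{brosamler} G.~Brosamler. An almost everywhere central limit theorem. Math. Proc. Cambridge Philos. Soc. 104, 1988.
\bibitem{chen} Y.~Chen, Z.~Wang, X.~Shen. An unbiased symmetric matrix estimator for topology inference under partial observability. arXiv:2203.15500, 2022.
\bibitem{cole} F.~Cole, Y.~Zhao, Y.~Lu, T.~Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. NeurIPS, 2025. arXiv:2502.08136.
\bibitem{diehl} J.~Diehl, K.~Ebrahimi-Fard, N.~Tapia. Time-warping invariants of multidimensional time series. Acta Appl. Math. 170, 2020.
\bibitem{garg} S.~Garg, D.~Tsipras, P.~Liang, G.~Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
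\bibitem{gordin} M.~Gordin. The central limit theorem for stationary processes. Dokl. Akad. Nauk SSSR 188, 1969.
\bibitem{haviv} A.~Haviv, O.~Ram, O.~Press, P.~Izsak, O.~Levy. Transformer language models without positional encodings still learn positional information. Findings of EMNLP, 2022.
\bibitem{janson} S.~Janson. \textit{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kelly} D.~Kelly, I.~Melbourne. Smooth approximation of stochastic differential equations. Ann. Probab. 44, 2016.
\bibitem{kozachinskiy} A.~Kozachinskiy, V.~Opazo, F.~Urrutia. Indexing: the beginning and the end. arXiv:2607.22361, 2026.
\bibitem{letey} M.~Letey, Y.~M.~Lu, C.~Pehlevan, J.~Zavatone-Veth. Sequential correlations change in-context learning: effective context length and architectural mismatch. arXiv:2607.03660, 2026.
\bibitem{mahankali} A.~Mahankali, T.~Hashimoto, T.~Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
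\bibitem{oswald} J.~von Oswald et al. Uncovering mesa-optimization algorithms in transformers. arXiv:2309.05858, 2023.
\bibitem{peligrad} M.~Peligrad, Q.-M.~Shao. Self-normalized central limit theorem for sums of weakly dependent random variables. J. Theoret. Probab. 7, 1994.
\bibitem{put} M.~van der Put, M.~Singer. \textit{Galois Theory of Difference Equations}. Springer, 1997.
\bibitem{sander} M.~Sander, R.~Giryes, T.~Suzuki, M.~Blondel, G.~Peyr\'e. How do transformers perform in-context autoregressive learning? ICML, 2024.
\bibitem{schatte} P.~Schatte. On strong versions of the central limit theorem. Math. Nachr. 137, 1988.
\bibitem{vladarean} M.-L.~Vladarean, X.~Zhang, S.~Sra. On learning linear dynamical systems in context with attention layers. ICLR, 2026.
\bibitem{zhang} R.~Zhang, S.~Frei, P.~Bartlett. Trained transformers learn linear models in-context. JMLR 25, 2024.
\bibitem{zheng} C.~Zheng et al. On mesa-optimization in autoregressively trained transformers: emergence and capability. NeurIPS, 2024.
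\bibitem{zhou} Y.~Zhou, Y.~Wang, S.~Goel, A.~R.~Zhang. Why do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
Throughout the appendices, $\bar f=f-\mu_f(W)$ and $\Delta A_t=A_t-A_{t-1}$. For random variables, $O(\cdot)$ refers to the norm $\|\cdot\|$. Every random variable whose norm we estimate is a polynomial of bounded degree in the data. We use the resulting bound $\|XY\|\lesssim\|X\|\|Y\|$ of Lemma~\ref{lem:gauss} without comment. We start with a weighted form of Gordin's decomposition.

\begin{lemma}\label{lem:parts}
Let $g$ be a polynomial on $\R^{kd}$ with bounded degree and coefficients. There are polynomials $u,v$, also with bounded degree and coefficients, with the following properties. First, $\mu_{\bar fu}=\kappa_{f,g}$ for every $f$. Second, $m_t=u(Z_t)-v(Z_{t-1})$ is a martingale difference sequence. Third, if each $A_t$ is a polynomial of bounded degree in $x_1,\dots,x_t$, then
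\begin{equation}\label{eq:parts}
\sum_{t=\alpha}^\beta\bar g(Z_t)A_t=\sum_{t=\alpha}^\beta m_tA_{t-1}+\sum_{t=\alpha}^\beta u(Z_t)\Delta A_t+v(Z_{\alpha-1})A_{\alpha-1}-v(Z_\beta)A_\beta .
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\Big\|\sum_{t=\alpha}^\beta\bar g(Z_t)A_t\Big\|\lesssim\Big(\sum_{t=\alpha}^\beta\|A_{t-1}\|^2\Big)^{1/2}+\sum_{t=\alpha}^\beta\|\Delta A_t\|,
\qquad \|\av{\bar g}_t\|\lesssim t^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal P$ be the transition operator of $Z_t$. By Assumption~\ref{ass}, $|W^n|\lesssim\rho^n$ for some $\rho<1$. Given $Z_0=z$, the vector $Z_n$ is Gaussian. Its mean is a linear function of $z$ of norm $O(\rho^n)$, and its covariance is within $O(\rho^n)$ of the stationary one. So $\mathcal P^n\bar g$ is a polynomial of degree at most $\deg g$ with coefficients $O(\rho^n)$.

Put $u=\sum_{n\ge0}\mathcal P^n\bar g$ and $v=\mathcal Pu$. The first two properties follow at once. Since $\bar g=u-v$,
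$$\bar g(Z_t)A_t=m_tA_{t-1}+u(Z_t)\Delta A_t+v(Z_{t-1})A_{t-1}-v(Z_t)A_t,$$
and summing gives \eqref{eq:parts}. Orthogonality of martingale differences gives the first bound in \eqref{eq:crude}, whose right side also dominates $\|A_{\alpha-1}\|$ and $\|A_\beta\|$. The second bound is the case $A\equiv1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Adding constants to $f$ or $g$ does not change \eqref{eq:est}, so we may replace them by $\bar f$ and $\bar g$. By \eqref{eq:crude}, $T\av{\bar g}_T\av{\av{\bar f}}_T=O(1)$.

Apply \eqref{eq:parts} with $A_t=\av{\bar f}_t$ and $A_0=0$. Here $A_t=O(t^{-1/2})$ and $\Delta A_t=(\bar f(Z_t)-A_{t-1})/t$. The martingale term is $O(\sqrt{\log T})$. The boundary terms and $\sum_tu(Z_t)A_{t-1}/t$ are $O(1)$. Therefore
$$\sum_{t=1}^T\bar g(Z_t)\av{\bar f}_t=\sum_{t=1}^T\frac{(\bar fu)(Z_t)}t+O(\sqrt{\log T}).$$
The polynomial $\bar fu$ has stationary mean $\kappa_{f,g}$. By \eqref{eq:crude} with the weights $1/t$, the sum on the right is $\kappa_{f,g}\log T+O(1)$. Dividing by $\log T$ finishes the proof.
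\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\Phi$ as a polynomial in finitely many $\mu_f$ and $\kappa_{f,g}$. Let the token contain workspace, $1$, $x_t$ and all of these $f$ and $g$.

Suppose that $A$, $B$ and $C$ are coordinates of the current tokens. A head in which $W_P$ and $W_Q$ each have one nonzero entry writes $\av{AB}_tC_t$ to an empty coordinate, and $W_{MLP}$ forms linear combinations of coordinates. So one layer multiplies any coordinate $C$ by $\av f_t$.

To multiply $C_T$ by $\widehat\kappa_{f,g}$, use two layers. The first writes $\av f_t$ and $\av g_tC_t$. The second writes $\av{g\av f}_tC_t$ and $\av{\av f}_t\av g_tC_t$, and its MLP multiplies their difference by $T/\log T$. The coordinate $C$ enters only as a query, so its values at times $t<T$ are irrelevant.

Start from the coordinates of $x_t$ and repeat these operations. This gives $\widehat y_T=\widehat\Phi x_T$, where $\widehat\Phi$ is the given polynomial evaluated at the estimates $\av f_T$ and $\widehat\kappa_{f,g}$. By \eqref{eq:crude} and Lemma~\ref{lem:est}, $\widehat\Phi-\Phi(W)$ is $O(T^{-1/2})$ in part 1 and $O((\log T)^{-1/2})$ in part 2.
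\end{proof}
The heads in this construction can be run one after another, so a single head suffices at a larger constant depth.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
We first describe the span of the outputs. Let $\cH$ be the smallest algebra of real sequences on $\{1,2,\dots\}$ that contains $1$ and $1/t$ and is closed under the shift $\tau h(t)=h(t+1)$ and the partial sum $\Sigma h(t)=\sum_{s\le t}h(s)$.

A \textit{letter} is a monomial in $Z_t$ that involves at least one coordinate of the newest state $x_t$. For a word $\bff=(f_1,\dots,f_r)$ of letters and a kernel $K\in\cH^{\otimes r}$, put
$$I_\bff(K)=\sum_{1\le t_1\le\dots\le t_r\le T}K(\bft)\prod_{j=1}^rf_j(Z_{t_j}).$$
For the empty word, $K$ is a number and $I_\emptyset(K)=K$. Let $R=(3^L-1)/2$, so that $\nu=\lfloor R/2\rfloor$.

\begin{lemma}\label{lem:expand}
There are an integer $D\ge1$ and a finite-dimensional space $H_R\subset\cH$, depending only on $d$, $k$, $L$ and $\deg\phi$, with the following property. For all $T$ and $\theta$, each coordinate of $\widehat y_T$, as a polynomial in the data, is a sum of terms $g(Z_T)I_\bff(K)$. Here $\bff$ has length $r\le R$, $K\in H_R^{\otimes r}$, and the monomial $g$ and the letters have degree at most $D$.
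\end{lemma}
\begin{proof}
\textbf{Step 1:} We claim that after $\ell$ layers each coordinate of token $t$ is a linear combination, with coefficients independent of $t$, of sequences
$$t^{-a_0}g(Z_t)\sum_{t_1\le\dots\le t_r\le t}\ \prod_jt_j^{-a_j}f_j(Z_{t_j}),\qquad r\le(3^\ell-1)/2 .$$
Here the $a_j$ are bounded nonnegative integers, and $g,f_j$ are arbitrary monomials of bounded degree.

A product of two such sequences is a combination of such sequences whose lengths are at most the sum of the two lengths. To see this, split according to the relative order of the indices and use $1_{s<t}=1_{s\le t}-1_{s=t}$. A running mean adds one to the length. So a layer takes length $r$ to length at most $3r+1$, and the claim follows by induction.

\textbf{Step 2:} Set $t=T$. It remains to turn the $f_j$ into letters. The index $t_j$ runs from $p=t_{j-1}$ to $q=t_{j+1}$, where $t_0=1$ and $t_{r+1}=T$. Let $h$ be its weight. If $f_j=1$, we sum out $t_j$ using
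\begin{equation}\label{eq:sumout}
\sum_{t=p}^qh(t)=\Sigma h(q)-\Sigma h(p)+h(p).
\end{equation}
If $f_j$ is neither constant nor a letter, then $f_j(Z_t)=f^+(Z_{t-1})$ for a monomial $f^+$, and
$$\sum_{t=p}^qh(t)f_j(Z_t)=\sum_{t=p}^qh(t+1)f^+(Z_t)+h(p)f_j(Z_p)-h(q+1)f^+(Z_q).$$
The boundary terms merge with the neighboring monomials or with $g$, and so give shorter sums. When $j=1$ the first of them vanishes, because $f_j(Z_1)=0$. After fewer than $k$ shifts, $f_j$ is a letter. Induction on the length finishes the reduction. It uses finitely many weights, none of which depends on $T$ or $\theta$.
\end{proof}

Let $\mathcal F$ be the set of letters of degree at most $D$. For $r=R,\dots,2$, let $H_{r-1}$ be the span of all products of two elements of $\R+H_r+\Sigma H_r$, and put $H=H_1$. Let $\cV$ be the direct sum of the spaces $H_r^{\otimes r}$ over all pairs $(g,\bff)$, where $g$ is a monomial of degree at most $D$ and $\bff\in\mathcal F^r$ with $0\le r\le R$. The \textit{value} of $(K_{g,\bff})\in\cV$ is $\sum g(Z_T)I_\bff(K_{g,\bff})$.

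Given arrays $a=(a_f)$ and $b=(b_{f,f'})$, define the \textit{renormalized sum}
\begin{equation}\label{eq:J}
J^{a,b}_\bff(K)=\sum_{1\le t_1\le\dots\le t_r\le T}K(\bft)\sum_\Pi\ \prod_{\{j,j+1\}\in\Pi}\big(-b_{f_j,f_{j+1}}1_{t_j=t_{j+1}}\big)\prod_{j\text{ unpaired}}\big(f_j(Z_{t_j})-a_{f_j}\big),
\end{equation}
where $\Pi$ ranges over all sets of disjoint adjacent pairs in $\{1,\dots,r\}$, including the empty set.

Expand the last product in \eqref{eq:J}, identify paired indices, and sum out by \eqref{eq:sumout}, from left to right, every index that no longer carries a letter. By the choice of the $H_r$, this defines a linear map $\cR_{a,b}:\cV\to\cV$ such that $\cR_{a,b}(K_{g,\bff})$ has value $\sum g(Z_T)J^{a,b}_\bff(K_{g,\bff})$. The map $\mathrm{id}-\cR_{a,b}$ shortens words and vanishes on empty words. Hence
\begin{equation}\label{eq:inv}
\cR_{a,b}^{-1}=\sum_{j=0}^R(\mathrm{id}-\cR_{a,b})^j
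\end{equation}
is a polynomial in $(a,b)$ of degree at most $R^2$.

Call $\bft$ \textit{separated} if consecutive terms of $0,t_1,\dots,t_r,T$ increase by at least $2k$. Put $|K|_*^2=\sum_{\bft\text{ separated}}K(\bft)^2$, and $|K|_*=|K|$ if $r=0$. The main estimate is the following.

\begin{lemma}\label{lem:J}
Let $W\in\cW$, $a=\mu(W)$ and $\delta=|b-\kappa(W)|\lesssim1$. For $r\le R$, $\bff\in\mathcal F^r$ and $K\in H^{\otimes r}$,
\begin{equation}\label{eq:Jbound}
\|J^{a,b}_\bff(K)\|_W\lesssim(1+\delta\sqrt{\log T})^{\lfloor r/2\rfloor}|K|_* .
\end{equation}
If $r=2p$, then also
\begin{equation}\label{eq:trace}
\sum_{1\le s_1\le\dots\le s_p\le T}|K(s_1,s_1,\dots,s_p,s_p)|\lesssim(\log T)^{p/2}|K|_* .
\end{equation}
\end{lemma}
\begin{proof}
The case $r=0$ is trivial, so let $r\ge1$.

\textbf{Step 1: one block.} Let $B=\{\alpha,\dots,\beta\}$ have $N$ elements. Let $h_1,\dots,h_r$ be weights on $B$, extended by $h_j(\alpha-1)=h_j(\alpha)$, with $|h_j|\lesssim1$ and $|\Delta h_j|\lesssim1/N$. Let $S_j(t)$ be the sum \eqref{eq:J} for the word $(f_1,\dots,f_j)$ and the kernel $h_1\otimes\dots\otimes h_j$, with all indices restricted to $[\alpha,t]$. Put $S_0=1$ and $S_{-1}=0$. Then $S_j(\alpha-1)=0$ for $j\ge1$. Separating the cases in which $j$ is unpaired or paired gives
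\begin{equation}\label{eq:rec}
\Delta S_j=h_j\bar f_jS_{j-1}-b_{f_{j-1},f_j}h_jh_{j-1}S_{j-2},
\end{equation}
where all factors are taken at time $t$, and the last term is absent if $j=1$. We claim that
\begin{equation}\label{eq:S}
S_j(t)=O(N^{j/2}),\qquad \Delta S_j(t)=O(N^{(j-1)/2}).
\end{equation}
This is clear for $j=0$. Assume it below $j$. The second bound then follows from \eqref{eq:rec}. The sequence $A=h_jS_{j-1}$ has $A_t=O(N^{(j-1)/2})$ and $\Delta A_t=O(N^{(j-2)/2})$. Summing \eqref{eq:rec} and using \eqref{eq:crude} gives the first bound.

Next we claim that
\begin{equation}\label{eq:drift}
\big\|\E[S_r(\beta)\mid x_1,\dots,x_{\alpha-1}]\big\|\lesssim N^{r/2}\big(N^{-1/2}+\delta1_{r\ge2}\big).
\end{equation}
Sum \eqref{eq:rec} for $j=r$, and apply \eqref{eq:parts} with $g=f_r$ and $A=h_rS_{r-1}$. The martingale term has conditional mean zero, and the boundary terms are $O(N^{(r-1)/2})$. If $r=1$, then $\Delta A=O(1/N)$ and \eqref{eq:drift} follows. If $r\ge2$, then \eqref{eq:rec} and \eqref{eq:S} give
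$$\Delta A=h_rh_{r-1}\bar f_{r-1}S_{r-2}+O(N^{(r-3)/2}).$$
Up to the martingale term and an error $O(N^{(r-1)/2})$, the sum $S_r(\beta)$ therefore equals
$$\sum_{t\in B}\big((\bar f_{r-1}u)(Z_t)-b_{f_{r-1},f_r}\big)\,h_r(t)h_{r-1}(t)S_{r-2}(t).$$
The polynomial $\bar f_{r-1}u$ has stationary mean $\kappa_{f_{r-1},f_r}$. Its centered part contributes $O(N^{(r-1)/2})$, by \eqref{eq:crude} and \eqref{eq:S}. The remaining constant is at most $\delta$ in absolute value and contributes $O(\delta N^{r/2})$. This proves \eqref{eq:drift}.

\textbf{Step 2: expanding the kernel.} Take the blocks $B_n$ of sizes $N_n\asymp2^n$, the bases $(h_{n,i})_i$ of $H$ and the subsets $B_{n,j}$ from Lemma~\ref{lem:bases}. For each $\mathbf n=(n_1\le\dots\le n_r)$, write
$$K(\bft)=\sum_{\mathbf i}c_{\mathbf n,\mathbf i}\prod_jN_{n_j}^{-1/2}h_{n_j,i_j}(t_j).$$
Applying part 2 of that lemma in each variable gives
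$$\sum_{\mathbf i}c_{\mathbf n,\mathbf i}^2\lesssim\sum_{\bft\in B_{n_1,1}\times\dots\times B_{n_r,r}}K(\bft)^2 .$$
These boxes are disjoint and consist of separated tuples. Hence
\begin{equation}\label{eq:c}
\sum_{\mathbf n,\mathbf i}c_{\mathbf n,\mathbf i}^2\lesssim|K|_*^2 .
\end{equation}
The left side of \eqref{eq:trace} is at most a constant times the sum of $|c_{\mathbf n,\mathbf i}|$ over those $\mathbf n$ with $n_{2j-1}=n_{2j}$ for all $j$. This sum has $O((\log T)^p)$ terms, so Cauchy--Schwarz proves \eqref{eq:trace}.

\textbf{Step 3: summing over blocks.} Split \eqref{eq:J} according to the blocks that contain $t_1,\dots,t_r$, and insert the corresponding expansion of $K$. Paired indices lie in the same block, so each resulting sum factors over blocks. Fix $\mathbf i$ and the pattern of equalities among the $n_j$, for which there are $O(1)$ choices. We are left with a sum of the form
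$$\sum_{n_1<\dots<n_q}c_{n_1,\dots,n_q}Y^{(1)}_{n_1}\cdots Y^{(q)}_{n_q}.$$
Here $Y^{(l)}_n$ is $N_n^{-r_l/2}$ times a one-block sum on $B_n$ of length $r_l$, and $r_1+\dots+r_q=r$.

Write this sum as $\sum_nX_nY^{(q)}_n$, where $X_n$ depends only on the data before $B_n$. Let $U_n$ be the conditional mean of $Y_n^{(q)}$ given those data. By Step 1, $Y_n^{(q)}=O(1)$ and $\sum_n\|U_n\|^2\lesssim1+1_{r_q\ge2}\,\delta^2\log T$. The terms $X_n(Y_n^{(q)}-U_n)$ are orthogonal. Applying Cauchy--Schwarz to $\sum_n\|X_n\|\|U_n\|$, we obtain
$$\Big\|\sum_nX_nY_n^{(q)}\Big\|\lesssim\big(1+1_{r_q\ge2}\,\delta\sqrt{\log T}\big)\Big(\sum_n\|X_n\|^2\Big)^{1/2}.$$
Each $X_n$ has the same form with $q-1$ factors, so we can iterate. At most $\lfloor r/2\rfloor$ of the $r_l$ are at least $2$. Together with \eqref{eq:c}, this proves \eqref{eq:Jbound}.
\end{proof}

The next lemma shows that renormalized sums cannot cancel one another.

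\begin{lemma}\label{lem:normal}
Let $W\in\cW$ and $(K_{g,\bff})\in\cV$, and put $F=\sum g(Z_T)J_\bff^{\mu(W),\kappa(W)}(K_{g,\bff})$. Then $|K_{g,\bff}|_*\lesssim\|F\|_W$ for every $(g,\bff)$.
\end{lemma}
\begin{proof}
Order the pairs $(g,\bff)$ by decreasing length, then by decreasing total degree, breaking ties arbitrarily. We argue by induction along this finite list. Fix $(g,\bff)$ of length $r$, and let $F_1$ be $F$ with all earlier terms removed. The induction hypothesis and \eqref{eq:Jbound} with $\delta=0$ give $\|F_1\|\lesssim\|F\|$.

For separated $\bft$, consider the monomial $M_\bft=g(Z_T)\prod_jf_j(Z_{t_j})$ in the data. Every monomial that arises in $F_1$ has the form $g'(Z_T)\prod_{j\le r'}f_j'(Z_{t_j'})$ with $r'\le r$. Suppose it is divisible by $M_\bft$. By separation, each of its letters meets at most one of the windows $Z_{t_1},\dots,Z_{t_r},Z_T$, and each of the first $r$ windows must be met by a letter. So $r'=r$. The monomial therefore comes from a word of length $r$ in which no letter was paired or replaced by a constant.

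By our ordering, its degree is at most that of $M_\bft$, so it equals $M_\bft$. Comparing windows gives $g'=g$ and $f'_j(Z_{t'_j})=f_j(Z_{t_j})$. Since a letter involves its newest state, $t'_j=t_j$ and $f'_j=f_j$.

It follows that $\partial^{M_\bft}F_1$ is a positive integer multiple of $K_{g,\bff}(\bft)$. Distinct $\bft$ give distinct monomials. Lemma~\ref{lem:gauss} now yields
$$|K_{g,\bff}|_*^2\le\sum_{\bft\text{ separated}}\|\partial^{M_\bft}F_1\|^2\lesssim\|F_1\|^2\lesssim\|F\|^2 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix an output coordinate $i$. By Lemma~\ref{lem:expand}, it is the value of some $\omega\in\cV$, which does not depend on $W$. Let $\omega_j\in\cV$ have a single nonzero entry, equal to $1$, at the pair $(x_{T,j},\emptyset)$. Define $P_{ij}(a,b)$ as the entry of $\cR_{a,b}^{-1}\omega$ at that pair. By \eqref{eq:inv}, it is a polynomial of bounded degree.

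Now take $a=\mu(W)$ and $b=\kappa(W)$, and let
$$(K_{g,\bff})=\cR_{a,b}^{-1}\Big(\omega-\sum_jV_{ij}\omega_j\Big),\quad\text{so that}\quad(\widehat y_T-Vx_T)_i=\sum g(Z_T)J_\bff^{a,b}(K_{g,\bff}).$$
Lemma~\ref{lem:normal} gives $|K_{g,\bff}|_*\lesssim\varepsilon$ for all pairs. Since $\cR_{a,b}$ fixes $\omega_j$, the entry at $(x_{T,j},\emptyset)$ is $P_{ij}(a,b)-V_{ij}$. This proves part 1.

For part 2, define a linear functional $\lambda_{a,j}$ on $\cV$ as follows. Keep the entries with $g=x_{T,j}$, replace every $f(Z_t)$ in $I_\bff$ by the number $a_f$, and add the results. Put $Q_{ij}(a)=\lambda_{a,j}(\omega)$, a polynomial of degree at most $R$. Then $Q_{ij}(a)-V_{ij}=\lambda_{a,j}\big(\cR_{a,b}(K_{g,\bff})\big)$. The replacement kills every term of \eqref{eq:J} that has an unpaired index. Only the empty word and complete pairings remain, and \eqref{eq:trace} bounds them by a constant times $(\log T)^{\nu/2}\varepsilon$.

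For part 3, the expansion of $(\widehat y_T-Vx_T)_i$ above is an identity of polynomials in the data, and $a=\mu(W')$. Apply \eqref{eq:Jbound} under $W'$, with $\delta=|\kappa(W)-\kappa(W')|$.
\end{proof}

For small weights, the usual passage to population moments is valid.

\begin{lemma}\label{lem:small}
Suppose $|\theta|_\infty\le\Lambda$ with $\Lambda\ge1$. There is a polynomial map $\psi_W:\R^{kd}\to\R^d$ of bounded degree such that $\|\widehat y_T-\psi_W(Z_T)\|_W\lesssim\Lambda^{O(1)}T^{-1/2}$. Its coefficients, as functions of $W$, lie in a finite-dimensional subspace of $\cM_k$ that does not depend on $\theta$ or $T$.
\end{lemma}
\begin{proof}
Let $\phi_0=\phi$. Obtain $\phi_{\ell+1}$ from $\phi_\ell$ by applying block $\ell+1$ with $\av{ee^\top}_t$ replaced by $\E_\pi[\phi_\ell\phi_\ell^\top]$. The coefficients of $\phi_\ell$ are polynomials of bounded degree in finitely many moments, and they are $\lesssim\Lambda^{O(1)}$. By induction on $\ell$, token $t$ after $\ell$ layers equals $\phi_\ell(Z_t)+O(\Lambda^{O(1)}t^{-1/2})$. The inductive step uses \eqref{eq:crude} and $\frac1t\sum_{s\le t}s^{-1/2}\le2t^{-1/2}$. Take $\psi_W$ to be the first $d$ coordinates of $\phi_L$.
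\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:main} with $V=\Phi(W)$. The functions $W\mapsto P_{ij}(\mu(W),\kappa(W))$ lie in a finite-dimensional subspace of $\cG_k$ that does not depend on $T$ or $\theta$. Such a subspace is closed in the supremum norm on $\cW$. If $\Phi\notin\cG_k$, some entry of $\Phi$ is at positive distance from it, which proves part 1. The same argument with $Q$ and $\cM_k$ proves part 2.

For part 3, choose $\eta$ so that the error in Lemma~\ref{lem:small} is $o(1)$ when $\Lambda=T^\eta$. For $T\ge k$, the covariance of $Z_T$ is bounded above and below. Hence every coefficient of the polynomial $\psi_W(Z_T)-\Phi(W)x_T$ is $\lesssim L_T(\theta)^{1/2}+o(1)$. Apply the distance argument to the coefficients of $x_T$.
\end{proof}

\section{Proofs for Section~\ref{sec:states}}\label{app:states}
For symmetric $W$ we have $\Gamma_n=W^{|n|}(\Id-W^2)^{-1}$. The positive part of Theorem~\ref{thm:sym} rests on the following identity.

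\begin{lemma}\label{lem:identity}
Let $y_t=x_t-x_{t-2}$, and define
$$f(Z_t)=\frac1{24}\sum_{i=1}^d\big(y_{t,i}^4-12y_{t,i}^2+12\big),\qquad g(Z_t)=\big(|x_{t-1}|^2-x_t^\top x_{t-2}\big)\,x_tx_{t-1}^\top .$$
Then $\kappa_{f,g}(W)=W$, entrywise, for every symmetric $W$ of spectral radius less than $1$.
\end{lemma}
\begin{proof}
Let $C_n=\E_\pi[x_ny_0^\top]=\Gamma_n-\Gamma_{n+2}$. Then $C_n=W^n$ for $n\ge0$, $C_{-1}=0$ and $C_{-2}=-\Id$. In particular, $y_0$ has covariance $C_0-C_{-2}=2\Id$, so $\mu_f=0$.

Let $v_i$ be the $i$th standard basis vector, and put $c=\Cov_\pi(Z_n,y_{0,i})=(C_nv_i,C_{n-1}v_i,C_{n-2}v_i)$. Gaussian tilting gives
$$\E_\pi\big[e^{\lambda y_{0,i}-\lambda^2}g(Z_n)\big]=\E_\pi\,g(Z_n+\lambda c).$$
The coefficient of $\lambda^4$ in $e^{\lambda y-\lambda^2}$ is $(y^4-12y^2+12)/24$. Since $g$ is homogeneous of degree four, the coefficient of $\lambda^4$ on the right is $g(c)$. Therefore
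$$\Cov_\pi\big(f(Z_0),g(Z_n)\big)=\sum_ig(C_nv_i,C_{n-1}v_i,C_{n-2}v_i).$$
For $n=0$ this vanishes because $C_{-1}=0$. For $n\ge2$ it vanishes because $|W^{n-1}v_i|^2=(W^nv_i)^\top W^{n-2}v_i$ by symmetry. For $n=1$ it equals $\sum_iWv_iv_i^\top=W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\textbf{Step 1: the negative claims.} Restrict to $W=w\Id$ with $w\in(w_{\min},w_{\max})$, so that $\Gamma_n=\gamma_n\Id$ with $\gamma_n=w^{|n|}/(1-w^2)$. Let $\mathcal O$ be the algebra of rational functions of $w$ that stay bounded as $w\to\infty$. It contains $\gamma_0,\gamma_1,\gamma_2$. No element of $\mathcal O$ agrees with $w$ on an interval.

By Wick's formula, every moment with $k\le3$ is a polynomial in $\gamma_0,\gamma_1,\gamma_2$. Hence $\Phi\notin\cM_3$.

Now let $k=2$. By Wick's formula, $\Cov_\pi(f(Z_0),g(Z_n))$ is a linear combination of products $\prod_{l=1}^p\gamma_{n+a_l}$ with $p\ge1$ and $a_l\in\{-1,0,1\}$. The coefficients are polynomials in $\gamma_0,\gamma_1$ and do not depend on $n$. The term $n=0$ lies in $\mathcal O$, and
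$$\sum_{n\ge1}\prod_{l=1}^p\gamma_{n+a_l}=\frac1{1-w^p}\prod_{l=1}^p\gamma_{1+a_l}\in\mathcal O .$$
Hence $\Phi\notin\cG_2$. Lemma~\ref{lem:identity} gives $\Phi\in\cG_3$. The lower bounds in parts 1 and 2 now follow from Theorem~\ref{thm:lower}.

\textbf{Step 2: two layers.} Let $\widehat W=\widehat\kappa_{f,g}$, with $f,g$ as in Lemma~\ref{lem:identity}. The construction in the proof of Theorem~\ref{thm:upper} computes $\widehat Wx_T$ in two layers, and Lemma~\ref{lem:est} bounds its loss.

\textbf{Step 3: higher powers.} We use the Richardson iteration, as in \cite{oswald,cole}, but with the preconditioner $\widehat U=\Id-\widehat W^2$. Let $\widehat\Gamma_j=\frac1T\sum_{t\le T}x_tx_{t-j}^\top$, and define
$$\widehat W_1=\widehat W,\qquad\widehat W_{n+1}=\widehat W_n(\Id-\widehat\Gamma_0\widehat U)+\widehat\Gamma_1\widehat U .$$
Then
$$\widehat W_{n+1}-W=(\widehat W_n-W)(\Id-\widehat\Gamma_0\widehat U)+(\widehat\Gamma_1-W\widehat\Gamma_0)\widehat U .$$
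Since $\Gamma_0^{-1}=\Id-W^2$, we have $\Id-\widehat\Gamma_0\widehat U=O((\log T)^{-1/2})$. Also $\widehat\Gamma_1-W\widehat\Gamma_0=O(T^{-1/2})$. By induction, $\widehat W_n-W=O((\log T)^{-n/2})$.

Computing $\widehat W_nx_T$ takes $O(n)$ multiplications of a vector by $\widehat W$, $\widehat\Gamma_0$ or $\widehat\Gamma_1$. Each takes at most two layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
Let $G=\sum_{n\ge0}\Gamma_n=(\Id-W)^{-1}\Gamma_0$. Its entries are Green--Kubo coefficients of coordinates of $x_t$, and the entries of $\Gamma_0$ are means of products of two such coordinates. So the construction of Theorem~\ref{thm:upper} learns every polynomial in $(\Gamma_0,G)$ from raw tokens, with loss $\lesssim1/\log T$.

1) We have $W=\Id-\Gamma_0G^{-1}$. By Assumption~\ref{ass}, $(\Gamma_0,G)$ stays in a compact set on which $G$ is invertible. By the Weierstrass theorem, $W$ is a uniform limit of polynomials in $(\Gamma_0,G)$.

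2) The tasks $W$ and $-W$ have the same $\Gamma_0$ and the same law of $x_T$. Hence $\psi_W=\psi_{-W}$ in Lemma~\ref{lem:small}, whose error is $o(1)$. One of the two norms $\|\psi_W(x_T)\pm Wx_T\|_W$ is at least $\|Wx_T\|_W$, which proves the claim.

3) Let $U=(\Id-W)^{-1}$, which is lower triangular with unit diagonal. The equation $\Gamma_0-W\Gamma_0W^\top=\Id$ gives
$$\Omega:=G+G^\top-\Gamma_0=UU^\top .$$
The recursion $U_{ij}=\Omega_{ij}-\sum_{l<j}U_{il}U_{jl}$ for $i>j$ shows that $U$ is a polynomial in $\Omega$. So is $W=\Id-\sum_{j=0}^{d-1}(\Id-U)^j$. This proves the upper bound.

For the lower bound, let $W_\vartheta=v_d(v_1\cos\vartheta+v_2\sin\vartheta)^\top\in\cW$. Since $W_\vartheta^2=0$, we have $\Gamma_0=\Id+v_dv_d^\top$. So for $k=1$ the moments do not depend on $\vartheta$. Only the terms $n=0,1$ contribute to $\kappa$, and by Wick's formula they are polynomials in $\cos\vartheta$ and $\sin\vartheta$. Thus $|\kappa(W_\vartheta)-\kappa(W_0)|\lesssim|\vartheta|$.

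Take $W=V=W_0$ and $W'=W_\vartheta$ with $\vartheta=(\log T)^{-1/2}$. Part 3 of Proposition~\ref{prop:main} gives $\|\widehat y_T-Wx_T\|_{W'}\lesssim L_T(\theta)^{1/2}$. Since $\Cov(x_T)\succeq\Id$,
$$(\log T)^{-1/2}\lesssim|W'-W|\le\|(W'-W)x_T\|_{W'}\le\|\widehat y_T-Wx_T\|_{W'}+\|\widehat y_T-W'x_T\|_{W'}\lesssim L_T(\theta)^{1/2}.\qedhere$$
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}
For a monomial $M$ in the coordinates of $x_1,\dots,x_T$, let $\partial^M$ be the corresponding partial derivative.

\begin{lemma}\label{lem:gauss}
Let $X,Y$ be polynomials of degree at most $q$ in $x_1,\dots,x_T$. Then $\|XY\|\le3^q\|X\|\|Y\|$ and $\sum_M\|\partial^MX\|^2\le C\|X\|^2$, where $C$ depends only on $q$ and $\cW$.
\end{lemma}
\begin{proof}
The data are linear in the standard Gaussian vector $\xi$. Hypercontractivity \cite[Chapter 5]{janson} states that $(\E X^4)^{1/4}\le3^{q/2}\|X\|$, and Cauchy--Schwarz gives the first claim. The Hermite expansion gives $\|\nabla_\xi X\|^2\le q\|X\|^2$. The linear map $x\mapsto\xi$ has norm at most $1+|W|$, so $\|\nabla_xX\|^2\le q(1+|W|)^2\|X\|^2$. Iterating at most $q$ times gives the second claim.
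\end{proof}

The last two lemmas show that elements of $\cH$ vary slowly on dyadic blocks, even after arbitrary cancellation.

\begin{lemma}\label{lem:flat}
Every $h\in\cH$ has an asymptotic expansion $h(t)\sim\sum_{j\le j_0}t^jp_j(\log t)$, with integers $j$ and polynomials $p_j$. If all $p_j$ vanish, then $h$ is identically zero.
\end{lemma}
\begin{proof}
Start from $\mathcal A_0=\R[t,\frac1t,\frac1{t+1},\dots]$, and form finite towers by extensions $\mathcal A\subset\mathcal A[S]$ with $\tau S-S\in\mathcal A$. The union of all towers is an algebra closed under $\tau$ and $\Sigma$, so it contains $\cH$. Expansions of the stated form are preserved by sums, products and shifts. They are preserved by partial sums by the Euler--Maclaurin formula. This proves the first claim.

Call an algebra \textit{simple} if every nonzero ideal $\mathcal I$ with $\tau\mathcal I\subset\mathcal I$ contains $1$. The algebra $\mathcal A_0$ is simple: such an ideal contains a nonzero polynomial in $t$, and repeated differences give a nonzero constant.

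Suppose that $\mathcal A$ is simple, and let $\mathcal I$ be such an ideal of $\mathcal A[S]$. Choose a polynomial $p_0$ over $\mathcal A$ of least degree $n$ with $0\ne p_0(S)\in\mathcal I$. Consider all polynomials $p$ of degree at most $n$ with $p(S)\in\mathcal I$. Their coefficients of degree $n$ form a nonzero shift-invariant ideal of $\mathcal A$. So one of them, $p$, is monic of degree $n$.

If $c$ is the leading coefficient of $p_0$, minimality gives $p_0(S)=c\,p(S)$, so $p(S)\ne0$. Also $\tau(p(S))-p(S)$ lies in $\mathcal I$ and has degree less than $n$ in $S$, so it is zero. Thus $p(S)$ is a nonzero constant, and $\mathcal A[S]$ is simple.

In any tower, the sequences with zero expansion form a shift-invariant ideal that does not contain $1$. By simplicity, this ideal is zero.
\end{proof}

\begin{lemma}\label{lem:bases}
Let $H\subset\cH$ be finite-dimensional, and fix $R$ and $k$. For large $T$, the set $\{1,\dots,T\}$ splits into $O(\log T)$ consecutive blocks $B_0,B_1,\dots$ of sizes $N_n\asymp2^n$ with the following property. Each $B_n$ has subsets $B_{n,1}<\dots<B_{n,R}$, at distance at least $2k$ from each other and from its endpoints, and $H$ has a basis $(h_{n,i})_i$, such that:
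\begin{enumerate}
\item $|h_{n,i}(t)|\lesssim1$ for $t\in B_n$, and $|\Delta h_{n,i}(t)|\lesssim1/N_n$ for $t-1,t\in B_n$;
\item $\sum_{t\in B_{n,j}}\big(\sum_ic_ih_{n,i}(t)\big)^2\gtrsim N_n|c|^2$ for all $j$ and all vectors $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h^{[q]}$ be the sum of the terms with $j\ge-q$ in the expansion of $h$. By Lemma~\ref{lem:flat} and finite dimensionality, $h\mapsto h^{[q]}$ is injective on $H$ for some $q\ge0$. All $h^{[q+1]}$ lie in a fixed space
$$E=\mathrm{span}\{s^j\log^ls:\ -q-1\le j\le j_0,\ 0\le l\le l_0\},$$
which is invariant under dilations. Give $E$ the norm $|\cdot|_E$ of $L^2[1,2]$, and fix any norm $|\cdot|_H$ on $H$.

For real $N\ge2$, put $\varphi_h(s)=h^{[q+1]}(Ns)\in E$. Substituting $s=t/N$ recovers the coefficients of $h^{[q]}$, so $|h|_H\lesssim N^q(\log N)^{l_0}|\varphi_h|_E$. On the other hand, $|h(t)-h^{[q+1]}(t)|\lesssim|h|_Ht^{-q-3/2}$. Hence
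\begin{equation}\label{eq:smooth}
|h(t)-\varphi_h(t/N)|\lesssim N^{-1}|\varphi_h|_E\qquad(N\le t\le2N).
\end{equation}

For the block of integers in $(N,2N]$, choose a basis of $H$ whose images $\varphi_h$ are orthonormal. The unit sphere of $E$ is bounded in $C^1[1,2]$, so \eqref{eq:smooth} gives part 1. Fix $R$ disjoint closed intervals of positive length in $(1,2)$, and take as subsets the integers in their dilates by $N$. Elements of $E$ are analytic, so the $L^2$ norm on each interval is equivalent to $|\cdot|_E$. Part 2 follows from \eqref{eq:smooth} and Riemann sums once $N\ge N_*$, for a large constant $N_*$.

For the initial block, fix any basis of $H$. By Lemma~\ref{lem:flat}, no nonzero element of $H$ vanishes on a tail of the integers. So we can choose finite sets $B_{0,1}<\dots<B_{0,R}$, with the required spacing, on each of which restriction is injective on $H$. Enlarge $N_*$ so that they lie below $N_*-2k-1$.

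Finally, choose $m$ with $N_*\le T2^{-m}<2N_*$. Let $B_0$ be the integers in $[1,T2^{-m}]$, and let $B_n$ be those in $(T2^{n-1-m},T2^{n-m}]$ for $1\le n\le m$. Since $B_0$ has bounded size, both parts hold for it as well.
\end{proof}

\end{document}
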